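# Calculation of the Chebyshev Center in High Dimension: the Exact Exponent for Sets of Given Mean Width

Claude

*Autonomous unpublished manuscript*

We study the calculation of the Chebyshev center of a convex compact set $A\subset\mathbb R^n$ from values of its supporting function. If the mean width of $A$ is at most $2w$, a randomized algorithm finds the center with error $\delta$ using $(1+w^2/(2\delta^2))^{n/2}$ values and operations, up to a factor polynomial in $n$ and $\ln(3+w/\delta)$. In the worst case over such sets the exponent is asymptotically optimal, including the constant $2$, as $n$ and $\sqrt n\,w/\delta$ tend to infinity. On some classes where this algorithm is polynomial, every grid chosen in advance has superpolynomial size. The main tool is a covering inequality in terms of intrinsic volumes with best possible coefficients.

Keywords: Chebyshev center, supporting function, oracle complexity, mean width, intrinsic volumes, covering by balls.

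2020 Mathematics Subject Classification: Primary: 52A20, 90C60; secondary 52A39, 52C17, 68W20.

## 1. Introduction and main notations

We work in $\mathbb R^n$, $n\ge2$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and closed balls $B_r(a)$. The letter $\sigma$ stands for the uniform probability measure on the unit sphere, and $\kappa_k=\pi^{k/2}/\Gamma(1+k/2)$ is the volume of the unit ball of $\mathbb R^k$. Positive absolute constants, possibly different in different places, are denoted by $c$.

Throughout, $A\subset\mathbb R^n$ is a nonempty convex compact set. We write $P_Ay$ for the point of $A$ nearest to $y$, and $\varrho_A(y)=\|y-P_Ay\|$. Put
$$f(p)=\max_{a\in A}(p,a),\qquad w(A)=\int f\,d\sigma,\qquad F(x)=\max_{a\in A}\|x-a\|^2 .$$
Thus $f$ is the *supporting function* and $w(A)$ is half of the *mean width*. The unique minimizer $C(A)\in A$ of $F$ is the *Chebyshev center*, and $R(A)=\sqrt{\min F}$ is the Chebyshev radius.

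Balashov [2] (see also [3]) approximates $C(A)$ by evaluating $f$ on a grid of unit vectors and solving a linear program. A grid with step $\Delta<\frac12$ has about $\Delta^{-(n-1)}$ elements, so the cost is exponential in $n$ for every set. The dimension-free methods for finite sets [1] need farthest points, and the supporting function does not provide them. In fact, with polynomially many oracle calls the radius of a general convex body can be found only within a factor of order $\sqrt{n/\ln n}$ [4].

We ask which sets can be handled in high dimension, and at what cost. Let $N(n,w,\delta)$ be the least $N$ with the following property: some randomized algorithm, for every $A\subset\mathbb R^n$ with $w(A)\le w$, uses at most $N$ values of $f$ and returns a point $x$ such that $\|x-C(A)\|\le\delta$ with probability at least $2/3$. Each direction may depend on the values obtained earlier. For $w,\delta>0$ put
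$$t=\frac{\sqrt n\,w}{\delta},\qquad Q=\Bigl(1+\frac{w^2}{2\delta^2}\Bigr)^{n/2}\le e^{t^2/4}. \tag{1}$$
Our main result (Theorem 4.3) is
$$\ln N(n,w,\delta)=(1+o(1))\,\frac n2\ln\Bigl(1+\frac{w^2}{2\delta^2}\Bigr)+O(\ln n)\qquad\text{as } n\to\infty,\ t\to\infty. \tag{2}$$
The upper estimate holds for all values of the parameters and also bounds the number of arithmetic operations. It follows that the problem has polynomial complexity in $n$ exactly when $t=O(\sqrt{\ln n})$. For fixed $\delta$ this covers reachable sets of dissipative linear systems with a fixed time horizon and bounded input (Example 4.5).

By contrast, if the directions are chosen in advance and $t\ge24$, then at least $\frac16\exp(c\min\{n,t^4\})$ of them are needed (Theorem 4.4). All these results concern large $n$; we claim no improvement for fixed $n$ and $\delta\to0$.

For an individual set, the cost of our algorithm is bounded, up to a polynomial factor, by $Z_{\sqrt2\delta}(A)$, where
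$$Z_\theta(A)=\sum_{k=0}^n\frac{V_k(A)}{\kappa_k\theta^k} \tag{3}$$
and $V_k$ are the intrinsic volumes. The reason is geometric. We show that $A$ carries an explicit measure of mass $Z_\theta(A)$ which gives mass at least $1$ to every ball $B_\theta(a)$, $a\in A$. A version of this measure can be sampled using only values of $f$.

There are many earlier estimates for coverings by balls of radius $\theta$. Sudakov's inequality [15] gives $\exp(cnw^2/\theta^2)$ balls. Urysohn's inequality applied to a parallel body gives $(1+2w/\theta)^n$; see [8], where the argument is credited to Pajor, and [11], where the two bounds are combined. The Vitushkin–Ivanov estimates use $\sum V_k\theta^{-k}$ with coefficients depending on $n$ [16]. More recently, intrinsic volumes were related to covering numbers by Meckes [10] and Mourtada [12], and to projections of random points by Pathak and Zhivotovskiy [13]. These estimates do not give the exact exponent, and (2) requires in addition that a covering be constructed for an unknown set.

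We use Urysohn's inequality in the same way as in [8, 11]. Integration of a function of $\varrho_A$ by Steiner's formula goes back to Hadwiger [7]. In the lower estimates we hide a random segment behind a ball, as in [4].

We begin with the passage from a covering to the center. It is a variant of the standard stability estimate for strongly convex problems, cf. [2, Proposition 1.1].

**Proposition 1.1.** *Let $D\subset\mathbb R^n$ be a finite set with $A\subset D+B_\theta(0)$, and let*
$$\varphi(x)=\|x\|^2+\max_{b\in D}\bigl\{2f(b-x)-\|b\|^2\bigr\}. \tag{4}$$
*Then $\varphi\le F\le\varphi+\theta^2$, and the minimizer $x_*$ of $\varphi$ satisfies $\|x_*-C(A)\|\le\theta/\sqrt2$.*

*Proof.* Expanding the squares, we see that
$$\varphi(x)=\max_{a\in A}\max_{b\in D}\bigl\{\|a-x\|^2-\|a-b\|^2\bigr\}.$$
This gives the first assertion. Both $F-\|\cdot\|^2$ and $\varphi-\|\cdot\|^2$ are convex. Hence for $d=\|x_*-C(A)\|$ we have
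$$F(x_*)\ge F(C(A))+d^2,\qquad \varphi(C(A))\ge\varphi(x_*)+d^2 .$$
Adding these inequalities, we get $2d^2\le(F-\varphi)(x_*)-(F-\varphi)(C(A))\le\theta^2$. $\square$

The directions $b-x$ in (4) take the place of the grid. They depend both on the set and on the current point.

## 2. Covering by balls and intrinsic volumes

We need two classical facts.

**Proposition 2.1.** (Steiner's formula and Urysohn's inequality, see [14].) *For every $\rho>0$,*
$$\operatorname{vol}(A+B_\rho(0))=\sum_{k=0}^n\kappa_{n-k}V_k(A)\rho^{n-k}\le\kappa_n\,(w(A)+\rho)^n .$$
*Here $V_0(A)=1$ and $V_k(A)\ge0$.*

Fix $\theta>0$ and define the weight
$$\omega(\rho)=\frac{\theta^2}{\kappa_n(\theta^2+\rho^2)^{(n+2)/2}},\qquad\rho\ge0. \tag{5}$$

**Lemma 2.2.** *For $a\in A$ and $T>0$ put $S_T(a)=\{y\in B_T(a)\mid\|P_Ay-a\|\le\theta\}$. Then*
$$\int_{S_T(a)}\omega(\varrho_A(y))\,dy\ge\Bigl(1+\frac{\theta^2}{T^2}\Bigr)^{-n/2}. \tag{6}$$

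*Proof.* We may assume that $a=0$. Fix a unit vector $u$ and put, for $r\ge0$,
$$d(r)=\varrho_A(ru),\qquad G(r)=\frac{r^n}{(\theta^2+d(r)^2)^{n/2}} .$$
The function $d$ is convex and Lipschitz, and $0\le d(r)\le r$. Since $d(0)=0$, convexity gives $rd'(r)\ge d(r)$ almost everywhere. The function $G$ is locally Lipschitz, and almost everywhere
$$G'(r)=nr^{n-1}\,\frac{\theta^2+d^2-r\,d\,d'}{(\theta^2+d^2)^{(n+2)/2}}\le n\kappa_nr^{n-1}\omega(d(r)). \tag{7}$$

We have $G(0)=0$. Let $T_u$ be the first $r\in(0,T]$ with $G(r)=1$, and let $T_u=T$ if there is no such $r$. In both cases
$$G(T_u)\ge(1+\theta^2/T^2)^{-n/2};$$
in the second case this follows from $d(T)\le T$.

Let $0\le r\le T_u$ and $b=P_A(ru)$. The inequality $G(r)\le1$ means that $r^2\le\theta^2+d(r)^2$. Since $0\in A$, we have $(ru-b,b)\ge0$, and therefore $r^2\ge d(r)^2+\|b\|^2$. So $\|b\|\le\theta$, that is, $ru\in S_T(0)$.

Using polar coordinates and (7), we obtain
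$$\int_{S_T(0)}\omega(\varrho_A(y))\,dy\ge\int\!\!\int_0^{T_u}n\kappa_nr^{n-1}\omega(\varrho_A(ru))\,dr\,d\sigma(u)\ge\Bigl(1+\frac{\theta^2}{T^2}\Bigr)^{-n/2}.\qquad\square$$

**Theorem 2.3.** *Let $\nu$ be the image of the measure $\omega(\varrho_A(y))\,dy$ under the map $P_A$. Then $\nu(B_\theta(a))\ge1$ for every $a\in A$, and*
$$\nu(A)=Z_\theta(A)\le\frac{n+2}2\Bigl(1+\frac{w(A)^2}{\theta^2}\Bigr)^{n/2}. \tag{8}$$

*Proof.* The first assertion follows from (6) as $T\to\infty$. By Fubini's theorem,
$$\nu(A)=\int_0^\infty(-\omega'(\rho))\operatorname{vol}(A+B_\rho(0))\,d\rho,\qquad-\omega'(\rho)=\frac{(n+2)\theta^2\rho}{\kappa_n(\theta^2+\rho^2)^{(n+4)/2}}. \tag{9}$$
Substitute Steiner's formula. The coefficient of $V_k(A)$ is a beta integral:
$$\frac{(n+2)\kappa_{n-k}}{\kappa_n\theta^k}\int_0^\infty\frac{s^{n-k+1}\,ds}{(1+s^2)^{(n+4)/2}}=\frac{\kappa_{n-k}}{\kappa_n\theta^k}\cdot\frac{\Gamma(1+\frac{n-k}2)\,\Gamma(1+\frac k2)}{\Gamma(1+\frac n2)}=\frac1{\kappa_k\theta^k}.$$
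Thus $\nu(A)=Z_\theta(A)$.

By the Cauchy–Schwarz inequality, $(w(A)+\rho)^2\le(1+w(A)^2/\theta^2)(\theta^2+\rho^2)$. Hence (9) and Urysohn's inequality give
$$\nu(A)\le(n+2)\Bigl(1+\frac{w(A)^2}{\theta^2}\Bigr)^{n/2}\int_0^\infty\frac{\theta^2\rho\,d\rho}{(\theta^2+\rho^2)^2}.$$
The last integral equals $\frac12$. $\square$

**Remark 2.4.** None of the coefficients in (3) can be decreased by another choice of measure. For $k=0$ take a singleton. For $k\ge1$ let $A$ be a $k$-dimensional cube with side $s$, and let $\nu$ be any measure with $\nu(B_\theta(a))\ge1$ for all $a\in A$. Integration over $a\in A$ gives $\nu(\mathbb R^n)\ge s^k/(\kappa_k\theta^k)$. It remains to note that $V_k(A)=s^k$, while $V_j(A)=o(s^k)$ as $s\to\infty$ for $j\ne k$.

## 3. The algorithm

The *cost* of an algorithm is the number of values of $f$ plus the number of operations with real numbers. We count the evaluation of an elementary function, or the drawing of a uniform random number, as one operation. We recall two known results.

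**Proposition 3.1.** ([6, Theorem 4.3.13], after scaling.) *Let a convex function $g:\mathbb R^n\to\mathbb R$ attain its minimum in $B_L(0)$, and let $|g|\le M$ on $B_{2L}(0)$, where $L$ and $M$ are known. For $0<\gamma<M$ one can find $x$ with $g(x)\le\min g+\gamma$. The number of values of $g$ and of operations is polynomial in $n$ and $\ln(2M/\gamma)$.*

A *weak membership oracle* for a convex body $K$ receives $y$ and $\gamma>0$ and says whether $y\in K$. It may err only when the distance from $y$ to $\partial K$ is at most $\gamma$.

**Proposition 3.2.** ([5], see also [9].) *Let a convex body $K$ be given by a weak membership oracle and by known balls $B_{r_1}(x_0)\subset K\subset B_{r_2}(x_0)$. For $0<\xi<\frac12$ there are randomized algorithms which produce*

1. *a point whose distribution is within total variation distance $\xi$ of the uniform distribution on $K$;*
2. *a number which lies in $[\operatorname{vol}K,\,2\operatorname{vol}K]$ with probability at least $1-\xi$.*

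*The number of calls and operations, and the required precision $\ln(r_1/\gamma)$, are polynomial in $n$, $\ln(2r_2/r_1)$ and $\ln(1/\xi)$.*

**Lemma 3.3.** *Suppose that $A\subset B_L(0)$ and $0<\eta\le\theta\le L$, where $L,\eta,\theta$ are given. There is a randomized algorithm which, with probability at least $2/3$, has cost at most $(n\ln(3L/\eta))^cZ_\theta(A)$ and returns a finite set $D\subset B_{2L}(0)$ with*
$$A\subset D+B_{\theta+2\eta}(0).$$

*Proof.* In this proof "polynomial" means bounded by $(n\ln(3L/\eta))^c$.

*Step 1: projections.* For $y\in\mathbb R^n$ consider $g(q)=\|q-y\|^2+2f(q)$ and put $q_*=y-P_Ay$. The point $P_Ay$ maximizes $(q_*,\cdot)$ on $A$, so $P_Ay\in\partial f(q_*)$ and $0\in\partial g(q_*)$. Consequently,
$$g(q)\ge g(q_*)+\|q-q_*\|^2 .$$
We have $\|q_*\|\le L+\|y\|$, and $|g|\le c(L+\|y\|)^2$ on the ball of radius $2(L+\|y\|)$ about zero. By Proposition 3.1, we can find $P_Ay$ with error $\gamma$ at a cost bounded by a power of $n\ln(3+(L+\|y\|)/\gamma)$. In particular, we have a weak membership oracle for each body $A+B_\rho(0)$, $\rho>0$. Points with $\|y\|>L+\rho$ are rejected at once.

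*Step 2: replacing the weight by a step function.* Put $J=\lceil\frac{n+2}2\log_2(n+1)\rceil$. Define $\rho_j$ by $\omega(\rho_j)=2^{-j}\omega(0)$, that is, $\rho_j^2=\theta^2(2^{2j/(n+2)}-1)$. Then
$$\rho_1^2\ge\frac{\theta^2}{n+2},\qquad n\theta^2\le\rho_J^2\le2(n+1)\theta^2 .$$
For $1\le j\le J$ let $A_j=A+B_{\rho_j}(0)$ and $z_j=\omega(\rho_j)\operatorname{vol}A_j$. Put
$$\psi=\sum_{j=1}^J\omega(\rho_j)\mathbf 1_{A_j}.$$
If $j$ is the least index with $y\in A_j$, then both $\psi(y)$ and $\omega(\varrho_A(y))$ lie in $[\omega(\rho_j),2\omega(\rho_j)]$. Hence on $A_J$ these two functions differ by a factor of at most $2$. By Theorem 2.3,
$$\sum_jz_j=\int\psi\le2Z_\theta(A). \tag{10}$$

For $a\in A$ write $S(a)=S_{\sqrt n\theta}(a)$. This set lies in $A_J$. Let $\pi_j(a)=\operatorname{vol}(S(a)\cap A_j)/\operatorname{vol}A_j$. By Lemma 2.2,
$$\sum_jz_j\pi_j(a)=\int_{S(a)}\psi\ge\frac12\Bigl(1+\frac1n\Bigr)^{-n/2}>\frac14. \tag{11}$$

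*Step 3: sampling.* Find a point $x_0$ within $\rho_1/2$ of $P_A0$. Then $B_{\rho_1/2}(x_0)\subset A_j\subset B_{2L+2\rho_J}(x_0)$, so Proposition 3.2 applies to every $A_j$. At polynomial cost we find numbers $\tilde z_j$ such that, with probability at least $8/9$,
$$z_j\le\tilde z_j\le2z_j\quad\text{for all }j.$$
From now on we condition on such values of $\tilde z_j$. Put
$$h=\ln9+n\ln(1+2L/\eta),\qquad N_j=\lceil4h\tilde z_j\rceil .$$
For each $j$ draw $N_j$ independent, almost uniform points of $A_j$, with $\xi=1/(9\sum_jN_j)$. For every point $y$ drawn, calculate $P_Ay$ with error at most $\eta$. Discard the points with $\|y\|>L+\rho_J$, if there are any. The calculated projections form the set $D$.

By (10), $\sum_jN_j\le J+16hZ_\theta(A)$. By (8) and $w(A)\le L$, the number $\ln(1/\xi)$ is polynomial. Thus each point of $D$ has polynomial cost. Since $Z_\theta(A)\ge1$, the total cost is as stated.

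*Step 4: the covering property.* Fix a maximal $\eta$-separated subset $E\subset A$; it is used only in the analysis. Then $A\subset E+B_\eta(0)$, and comparison of volumes gives $|E|\le(1+2L/\eta)^n$.

Suppose first that the points are exactly uniform. By (11), for a fixed $a\in E$ the probability that none of them lies in $S(a)$ is
$$\prod_j(1-\pi_j(a))^{N_j}\le\exp\Bigl(-4h\sum_jz_j\pi_j(a)\Bigr)\le e^{-h}\le\frac1{9|E|}.$$
So all the sets $S(a)$, $a\in E$, are hit with probability at least $8/9$. In that case $E\subset D+B_{\theta+\eta}(0)$, and the required inclusion follows.

The sampling error adds at most $1/9$ to the probability of failure, and so does the estimation of volumes. The total is at most $1/3$. $\square$

**Theorem 3.4.** *There is a randomized algorithm which receives only $n$, $\delta>0$ and access to the values of $f$, and which has the following property. For every $A$, with probability at least $2/3$, its cost is at most*
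$$\bigl(n\ln(3+R(A)/\delta)\bigr)^c\sum_{k=0}^n\frac{V_k(A)}{\kappa_k(\sqrt2\,\delta)^k}$$
*and it returns a pair $(x,R)$ with*
$$\|x-C(A)\|\le\delta,\qquad A\subset B_R(x),\qquad R^2\le R(A)^2+2\delta^2 .$$

*Proof.* The values of $f$ at the $2n$ vectors $\pm e_i$ determine the smallest coordinate box containing $A$. Move the origin to its center. Half of its diagonal, $L_0$, is at most $\sqrt nR(A)$. Put
$$L=L_0+2\delta,\qquad\eta=\frac{\sqrt2\,\delta}{10n},\qquad\theta=\sqrt2\,\delta-5\eta,\qquad\theta_1=\theta+2\eta .$$
By (3),
$$Z_\theta(A)\le\Bigl(1-\frac1{2n}\Bigr)^{-n}Z_{\sqrt2\delta}(A)\le2Z_{\sqrt2\delta}(A).$$
So Lemma 3.3 gives, with probability at least $2/3$ and within the stated cost, a set $D$ with $A\subset D+B_{\theta_1}(0)$.

Define $\varphi$ by (4). By Proposition 1.1 its minimizer $x_*$ lies within $\theta_1/\sqrt2\le\delta$ of $C(A)$, and hence in $B_L(0)$. Also $|\varphi|\le12L^2$ on $B_{2L}(0)$, and one value of $\varphi$ costs $O(n|D|)$. By Proposition 3.1 we find, within the stated cost, a point $x$ with $\varphi(x)\le\varphi(x_*)+\eta^2$. Strong convexity gives $\|x-x_*\|\le\eta$. Therefore
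$$\|x-C(A)\|\le\theta_1/\sqrt2+\eta\le\delta .$$

Finally, put $R^2=\varphi(x)+\theta_1^2$. Then $R^2\ge F(x)$, so $A\subset B_R(x)$. Since $\min\varphi\le\min F$, we have $R^2\le R(A)^2+\eta^2+\theta_1^2\le R(A)^2+2\delta^2$. $\square$

**Corollary 3.5.** *For all $n\ge2$ and $w,\delta>0$,*
$$N(n,w,\delta)\le\bigl(n\ln(3+w/\delta)\bigr)^c\,Q .$$
*The same bound holds for the number of operations.*

*Proof.* Comparing $A$ with a diametral segment, we get
$$w(A)\ge\tfrac12\operatorname{diam}A\int(p,e_1)^2\,d\sigma(p)\ge\frac{R(A)}{2n}.$$
By this inequality and (8), the cost bound in Theorem 3.4 does not exceed the stated quantity when $w(A)\le w$. Stop the algorithm if its cost is about to exceed this quantity. The probability of success remains at least $2/3$. $\square$

## 4. Lower estimates and the exact exponent

We use the following standard bound for spherical caps.

**Lemma 4.1.** *Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^m$, $m\ge2$. For $p\in\mathbb R^m$ and $0<\tau<1$,*
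$$\mathbb P\{|(p,u)|>\tau\|p\|\}\le(1-\tau^2)^{(m-1)/2}.$$

*Proof.* Let $p\neq0$ and $\tau=\cos\alpha$. The probability equals $I(\alpha)/I(\pi/2)$, where $I(\alpha)=\int_0^\alpha\sin^{m-2}\phi\,d\phi$. The substitution $\sin\phi=s\sin\alpha$ gives
$$I(\alpha)=\sin^{m-1}\alpha\int_0^1\frac{s^{m-2}\,ds}{\sqrt{1-s^2\sin^2\alpha}}\le I(\pi/2)\sin^{m-1}\alpha.\qquad\square$$

A choice between two possible centers does not give the constant $2$ in (2). We therefore place the possible centers at the vertices of a regular simplex.

**Theorem 4.2.** *Let $l\ge2$ be an integer, $n\ge2l+2$ and $t\ge4l^{3/2}$. Then*
$$N(n,w,\delta)\ge\frac16\,Q^\beta,\qquad\beta=\Bigl(\frac{l-1}{l+1}\Bigr)^2\,\frac{n-2l-1}n .$$

*Proof.* Write $\mathbb R^n=\mathbb R^{2l}\oplus\mathbb R^m$ with $m=n-2l$, and accordingly $p=p'+p''$. Put
$$d=\Bigl(1+\frac1l\Bigr)\delta,\qquad r=\Bigl(1-\frac1l\Bigr)w,\qquad R=\sqrt{r^2+2d^2},\qquad a_i=d\,e_i\quad(1\le i\le2l).$$
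For a unit vector $u\in\mathbb R^m$ define
$$K=\operatorname{co}\{a_1,\dots,a_{2l}\}+(B_r(0)\cap\mathbb R^m),\qquad A_{i,u}=\operatorname{co}\bigl(K\cup\{a_i+Ru,\ a_i-Ru\}\bigr).$$
Since $\|a_i-a_j\|^2\le2d^2$, the set $A_{i,u}$ lies in $B_R(a_i)$. It also contains a diameter of this ball. Hence $C(A_{i,u})=a_i$.

The supporting functions of these sets are
$$f_K(p)=\max_j(p,a_j)+r\|p''\|,\qquad f_{i,u}(p)=\max\bigl\{f_K(p),\ (p,a_i)+R|(p,u)|\bigr\}. \tag{12}$$
As $R\le r+\sqrt2\,d$, for unit $p$ we have $f_{i,u}(p)\le d\|p'\|+r+\sqrt2\,d\,|(p,u)|$. Integrating and using the Cauchy–Schwarz inequality, we get
$$w(K)\le w(A_{i,u})\le r+\frac{d(\sqrt{2l}+\sqrt2)}{\sqrt n}\le r+\frac{4\delta\sqrt l}{\sqrt n}\le r+\frac wl=w .$$

No point $x$ lies within $\delta$ of $l$ different points $a_i$. Indeed, the mean of $\|x-a_i\|^2$ over $l$ indices is minimal when $x$ is the centroid, where it equals $d^2(1-1/l)>\delta^2$.

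Consider an algorithm as in the definition of $N(n,w,\delta)$, using at most $N$ values. Fix its random choices and run it on $K$. It asks about certain directions $p_s$ and returns a point $x$. Now choose $i$ and $u$ uniformly and independently. By (12), the run on $A_{i,u}$ coincides with the run on $K$ unless $R|(p_s'',u)|>r\|p_s''\|$ for some $s$. By Lemma 4.1 this event has probability at most $Nq$, where
$$q=\Bigl(1-\frac{r^2}{R^2}\Bigr)^{(m-1)/2}=\Bigl(1+\frac{r^2}{2d^2}\Bigr)^{-(m-1)/2}.$$
The event $\|x-a_i\|\le\delta$ has probability less than $\frac12$. Averaging over the random choices of the algorithm, we obtain $\frac23\le\frac12+Nq$, that is, $N\ge1/(6q)$.

Finally, $r^2/d^2=\lambda w^2/\delta^2$ with $\lambda=(l-1)^2/(l+1)^2$, and $1+\lambda s\ge(1+s)^\lambda$ for $s\ge0$. Hence $1/q\ge Q^\beta$. $\square$

**Theorem 4.3.** *Let $w$ and $\delta$ depend on $n$, let $n\to\infty$, and define $t$ and $Q$ by (1). Write $N=N(n,w,\delta)$.*

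1. *If $t\to\infty$, then $\ln N=(1+o(1))\ln Q+O(\ln n)$.*
2. *If $w/\delta$ is constant, then $N^{1/n}\to\sqrt{1+w^2/(2\delta^2)}$.*
3. *If $t^2/\ln n\to\infty$ and $t^2/n\to0$, then $\ln N\sim t^2/4$.*
4. *$N$ is bounded by a polynomial in $n$ if and only if $t=O(\sqrt{\ln n})$.*

*Proof.* We have $Q\ge1+t^2/4$, so $Q\to\infty$ when $t\to\infty$. Also $\ln(3+w/\delta)\le c(1+\ln Q)$. Thus Corollary 3.5 gives the upper estimate in assertion 1. Theorem 4.2, with $l$ fixed but arbitrarily large, gives $\liminf(\ln N/\ln Q)\ge1$. Assertions 2 and 3 are special cases of assertion 1.

If $t=O(\sqrt{\ln n})$, then $N$ is polynomially bounded by Corollary 3.5 and (1). Otherwise $t^2/\ln n\to\infty$ along a subsequence. Since $\ln Q\ge c\min\{n,t^2\}$, Theorem 4.2 with $l=2$ gives $\ln N/\ln n\to\infty$ along it. $\square$

The next theorem shows that the directions have to depend on the set. It applies to any grid, deterministic or random, and to any way of processing the values.

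**Theorem 4.4.** *Let $t\ge24$. Suppose that an algorithm chooses $N$ directions before it sees any value of $f$. Suppose also that, for every $A$ with $w(A)\le w$, it finds $C(A)$ with error at most $\delta$ with probability at least $2/3$. Then*
$$N\ge\frac16\exp\Bigl(\frac1{16}\min\bigl\{n,(t/8)^4\bigr\}\Bigr).$$

*Proof.* Put
$$d=2\delta,\qquad r=\frac w2,\qquad s=\frac{\sqrt n\,w}4,\qquad s_1=\sqrt{s^2+4d^2},\qquad R=r+s_1 .$$
For an orthonormal pair $e,v$ and a sign $\epsilon=\pm1$ define
$$K=[-de,de]+[-sv,sv]+B_r(0),\qquad A_\epsilon=\operatorname{co}\bigl(K\cup\{\epsilon de+Rv,\ \epsilon de-Rv\}\bigr).$$
The set $A_\epsilon$ lies in $B_R(\epsilon de)$ and contains a diameter of this ball. So $C(A_\epsilon)=\epsilon de$, and the two centers are at distance $4\delta$.

For unit $p$ the supporting functions satisfy
$$f_K(p)=d|(p,e)|+s|(p,v)|+r,\qquad f_\epsilon(p)=\max\bigl\{f_K(p),\ \epsilon d(p,e)+R|(p,v)|\bigr\}.$$
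In particular $f_\epsilon(p)\le d|(p,e)|+s_1|(p,v)|+r$. Since $s_1\le s+2d$ and $t\ge24$,
$$w(A_\epsilon)\le r+\frac{s+3d}{\sqrt n}=\frac{3w}4+\frac{6\delta}{\sqrt n}\le w .$$
Moreover, $f_\epsilon(p)=f_K(p)$ for both signs whenever $|(p,v)|\le\tau$, where $\tau=r/(R-s)$. From $s_1-s\le2d^2/s$ we get
$$\tau\ge\Bigl(1+\frac{64\sqrt n}{t^2}\Bigr)^{-1}\ge\frac12\min\Bigl\{1,\frac{t^2}{64\sqrt n}\Bigr\}. \tag{13}$$

Fix the random choices of the algorithm. Choose the pair $(e,v)$ and the sign $\epsilon$ uniformly and independently. By Lemma 4.1, the $N$ values are the same for both signs, except on a set of pairs of probability at most
$$N(1-\tau^2)^{(n-1)/2}\le Ne^{-n\tau^2/4}.$$
When the values are the same, the answer is correct for at most one sign. Averaging gives $\frac23\le\frac12+Ne^{-n\tau^2/4}$, and (13) completes the proof. $\square$

**Example 4.5.** Consider the control system $\dot x=Hx+Eu$, $x(0)=0$, in $\mathbb R^n$. The control takes values in a convex compact subset $U$ of the unit ball of $\mathbb R^m$, not necessarily symmetric. The reachable set $A$ at time $T$ has the supporting function
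$$f(p)=\int_0^T\max_{u\in U}\,(p,e^{Hs}Eu)\,ds\le\int_0^T\|(e^{Hs}E)^{\top}p\|\,ds .$$
Hence $\sqrt n\,w(A)\le\Lambda$, where $\Lambda=\int_0^T\|e^{Hs}E\|_F\,ds$ and $\|\cdot\|_F$ is the Frobenius norm. By Corollary 3.5, the center $C(A)$ is found with error $\delta$, with probability at least $2/3$, at cost
$$\bigl(n\ln(3+\Lambda/\delta)\bigr)^c\exp\frac{\Lambda^2}{4\delta^2}.$$
If the system is dissipative, that is, $(Hx,x)\le0$ for all $x$, then $\Lambda\le T\|E\|_F$. For bounded $T\|E\|_F/\delta$ the cost is then polynomial in $n$, and the degree of the polynomial is an absolute constant.

We finish by comparing the two approaches for large $n$. For $t=\sqrt{\ln n}$ the algorithm of Section 3 has polynomial cost, while a grid chosen in advance must have at least $n^{c\ln n}$ elements. For $t=n^{1/4}$ the optimal number of values is $\exp\bigl((\frac14+o(1))\sqrt n\bigr)$, while such a grid must have at least $e^{cn}$ elements.
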